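# Slow frequency adjustment can destabilize synchrony in networks of delayed pulse coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishimura's delayed pulse coupled oscillators adjust their phases and frequencies to the first signal heard in each round, and synchronize as the frequency gain $\epsilon$ tends to zero. We ask how small $\epsilon$ must be when the frequency response is smooth and, unlike the original response, corrects small errors of both signs. On every connected undirected graph of diameter $D$, synchrony is locally exponentially stable for $\epsilon\le c/D$. For every rational resetting strength in $(\frac12,1)$ this is optimal up to a logarithm: we construct undirected rings on which synchrony is unstable at a gain of order $(\log D)/D$. The instability is a growing traveling wave, although every firing tree that the wave passes through is stable. We also show that on any sequence of connected graphs, the worst amplification of small perturbations diverges when $\epsilon\to0$ and $\epsilon D\to\infty$.

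---

Pulse coupled oscillators (PCOs) keep common time while exchanging nothing but identical signals [1], which makes them attractive for wireless sensor networks [2]. Such networks have delays, irregular topologies and unequal clocks. Well designed phase responses cope with the first two difficulties [3, 4]. To address the third, Nishimura [5] let each oscillator adjust its frequency with a small gain $\epsilon$, and added a quiescent period so that only the first signal of each round is processed. A round then decomposes into firing trees, each rooted at a pair of oscillators. This structure leads to exact synchrony on a fixed connected undirected graph as $\epsilon\to0$.

A real device must run at a positive gain, so it is natural to ask whether one separation of time scales can serve all networks. Linear theory suggests that it can. Linear clock protocols admit topology independent gains on trees and undirected graphs [6]. Second order consensus loses stability on large directed rings, but on undirected graphs this fragility begins only at third order [7]. Chains of followers can amplify disturbances while remaining stable [8], and externally scheduled switching between stable topologies can be unstable [9]. None of these results settles the present case, where the graph is undirected and the oscillators do the switching themselves.

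The main contribution of this paper is a proof that, for a smooth restoring frequency response and a rational resetting strength, the required separation of time scales grows with the diameter. We determine its order up to a logarithm.

We first check that each firing tree is stable when held fixed, and then prove stability of the switching system for small $\epsilon D$. Next we show that perturbations are strongly amplified once $\epsilon D$ is large. Finally, we close this amplification on itself by building a growing wave on a ring.

Following [5], let $G$ be a finite connected undirected graph of diameter $D\ge1$. Oscillator $i$ has a phase that increases at speed $\omega_i$. At phase $1$ it fires and resets to $0$, and its signal reaches each neighbor $k\sim i$ after a delay $\tau$. An oscillator that processes a signal at phase $\phi<B$ moves to phase $(1-\alpha)\phi$, while at $\phi\ge B$ it fires. In either case it multiplies its speed by $1+\epsilon g(\phi)$ and ignores signals for a time $q$. We assume $\frac12<\alpha<1$, $0<\tau<B<\frac12$ and $2\tau<q<1$. *Synchrony* is the state in which all oscillators fire together with speed $1$, and hence with period $1+\alpha\tau$.

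In [5], $g$ vanishes on $[0,\tau)$. Synchrony is then not asymptotically stable, since a common speed just below $1$ is never corrected. We instead take $g$ to be twice continuously differentiable near $\tau$, with
$$g(\tau)=0,\qquad g'(\tau)=-1 .$$
To first order, a common error in speed is multiplied by $1+\epsilon\tau g'(\tau)$ each round. Up to rescaling $\epsilon$, our assumption therefore covers every smooth response that makes synchrony exponentially stable for even a single pair.

Near synchrony each oscillator fires once per round and processes only the signal of its earliest neighbor. With primes denoting the next round, the firing times and speeds obey
$$s_i=\tau+\min_{k\sim i}t_k-t_i,\qquad \omega_i'=\omega_i[1+\epsilon g(\omega_is_i)],\qquad t_i'=t_i+s_i+\frac{1-(1-\alpha)\omega_is_i}{\omega_i'}. \tag{1}$$
Put
$$\chi=1-(1-\alpha)\tau,\qquad A=\alpha+\chi\epsilon,\qquad \kappa=\frac{\epsilon(1-\chi\epsilon\tau)}{A},\qquad \gamma=\kappa+\epsilon\tau .$$
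As $\epsilon\to0$ we have $\kappa\sim\epsilon/\alpha$ and $\gamma/\kappa\to\Gamma:=1+\alpha\tau$. In round $n$ let $u_i=n(1+\alpha\tau)-t_i$ and $v_i=u_i-A(\omega_i-1)/\epsilon$. Expanding Eq. (1) gives, up to quadratic terms,
$$u_i'=(1-A)u_i+A\max_{k\sim i}u_k+\kappa(u_i-v_i),\qquad v_i'=v_i+\gamma(u_i-v_i). \tag{2}$$
We identify states $z=(u,v)$ that differ by a common time shift, and measure the distance from synchrony by $\|z\|=\max_{i,k}|u_i-v_k|$.

Our results concern the full system (1). The positive constants $c$, $C$ and $\epsilon_0$ depend only on $\alpha$ and $\tau$, and $0<\epsilon\le\epsilon_0$.

**(I)** *If $\epsilon D\le c$, then every sufficiently small perturbation satisfies $\|z_n\|\le Ce^{-c\epsilon n}\|z_0\|$.*

**(II)** *On every $G$ there are arbitrarily small perturbations with $\sup_n\|z_n\|\ge c\exp\big(c\min\{\epsilon D,\epsilon^{-1/3}\}\big)\|z_0\|$.*

**(III)** *Let $\alpha$ be rational. There is a sequence of sizes $N\to\infty$, with successive ratios tending to $1$, and a sequence of gains*
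$$\epsilon=(K+o(1))\frac{\log N}{N},\qquad K=\frac{2\alpha^2}{3\big(1+\Gamma-\sqrt{1+\Gamma^2}\big)}, \tag{3}$$
*such that synchrony on the undirected ring of $N$ oscillators is Lyapunov unstable.*

Let $\epsilon^*(D)$ be the largest number such that every smaller positive gain makes synchrony stable on all connected graphs of diameter at most $D$. A ring has diameter $\lfloor N/2\rfloor$, so for rational $\alpha$, (I) and (III) give
$$\frac cD\le\epsilon^*(D)\le\Big(\frac K2+o(1)\Big)\frac{\log D}{D}. \tag{4}$$

We begin with a frozen firing tree, in which the maximum in Eq. (2) is replaced by the value at a fixed parent. The map is then block triangular, with diagonal blocks
$$\begin{pmatrix}1-A\vartheta+\kappa&-\kappa\\ \gamma&1-\gamma\end{pmatrix}.$$
Here $\vartheta=0$ and $\vartheta=2$ for the sum and difference of the root pair, and $\vartheta=1$ for each follower. For $\vartheta=0$ the eigenvalues are $1$, which is the time shift, and $1-\epsilon\tau$. For $0<\vartheta\le2$ the characteristic polynomial is positive at $\pm1$, and the determinant $1-\epsilon\tau-A\vartheta(1-\gamma)$ lies in $(-1,1)$. Thus every frozen tree is stable, whatever its size. The same calculation gives stability on every $G$ if the maximum is replaced by the mean over neighbors. The instability in (III) therefore comes from responding to whichever signal is first.

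To prove (I), let $(Su)_i=(1-A)u_i+A\max_{k\sim i}u_k$ and $\operatorname{osc}u=\max u-\min u$. The map $S$ is monotone and commutes with adding constants, so $\operatorname{osc}(Su-S\tilde u)\le\operatorname{osc}(u-\tilde u)$. Fix an edge, let $u_*$ be the smaller of its two values, and let $d_i$ be the distance from $i$ to this edge. Both ends remain at least $u_*$ under $S$, and induction along shortest paths gives
$$(S^nu)_i\ge u_*-(u_*-\min u)\,P[\mathrm{Bin}(n,A)<d_i]. \tag{5}$$

As in [5], it helps to follow pair averages. Let $E$ be the largest average of $u$ over an edge, and let $M=\max u$. Under $S$, $E$ cannot decrease and $M$ cannot increase. If $k$ is the neighbor heard by $i$, then
$$(Su)_i=(1-A)(u_i+u_k)+(2A-1)u_k\le 2(1-A)E+(2A-1)M .$$
Hence $M-E$ contracts by the factor $2A-1$. After $O(1)$ steps, both ends of some edge are within $\frac14\operatorname{osc}u$ of the current maximum. Eq. (5) then gives $\operatorname{osc}S^{n_*}u\le\frac12\operatorname{osc}u$ for some $n_*=O(D)$ independent of $u$.

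The remaining term $\kappa(u-v)$ has oscillation at most $2\kappa\|z\|$, and $\operatorname{osc}u\le2\|z\|$. Applying the contraction in blocks of $n_*$ rounds yields
$$\operatorname{osc}u(n)\le4\cdot2^{-n/n_*}\|z_0\|+8\kappa\sum_{l<n}2^{-(n-l)/n_*}\|z_l\| .$$
Estimating $\max u'-\min v'$ and $\max v'-\min u'$ from Eq. (2) also yields
$$\|z_{n+1}\|\le(1-\epsilon\tau)\|z_n\|+\gamma\operatorname{osc}u(n).$$

Let $C_1=16\gamma/(\epsilon\tau)$, which is bounded, and suppose $\|z_l\|\le C_1(1-\epsilon\tau/2)^l\|z_0\|$ for $l\le n$. If $\epsilon n_*$ is small enough, the first inequality gives $\operatorname{osc}u(n)\le8(1-\epsilon\tau/2)^n\|z_0\|$, and the second extends the supposed bound to $n+1$. This proves (I) for Eq. (2). Over any fixed number of rounds, the orbits of Eqs. (1) and (2) differ by $O(\|z_0\|^2)$. Iterating over sufficiently long blocks therefore gives $\|z_n\|\le2C_1(1-\epsilon\tau/4)^n\|z_0\|$ for small perturbations of Eq. (1).

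For (II) we may assume $D\ge3$. Choose an edge at one end of a diameter, with $d_i$ as above, and start from $u=1$ on this edge, $u=0$ elsewhere, and $v=0$. Let $a=A/(1+\kappa)$, let $S_a$ be $S$ with $a$ in place of $A$, and put $(\tilde u,\tilde v)=(1+\kappa)^{-n}(u,v)$. Then, entrywise,
$$|\tilde u'-S_a\tilde u|\le\kappa|\tilde v|,\qquad|\tilde v'|\le|\tilde v|+\gamma|\tilde u| .$$

Take $n_1=\min\{D-2,\lfloor c_1\epsilon^{-4/3}\rfloor\}$, $\mu=n_1^{-1/2}$ and $\psi_i(n)=e^{-\mu d_i}(1-a+ae^\mu)^n$. We have $S_a\psi(n)\le\psi(n+1)$ and $|S_au-S_a\tilde u|\le S_a|u-\tilde u|$. Choose $c_1$ so that $2\kappa\gamma n_1/(a\mu)\le1/(4e^2)$. Induction on $n\le n_1$ gives
$$|\tilde u(n)|\le2\psi(n),\qquad|\tilde v(n)|\le\frac{2\gamma}{a\mu}\psi(n),\qquad|\tilde u(n)-S_a^nu(0)|\le\frac{2\kappa\gamma n}{a\mu}\psi(n).$$

At an oscillator with $d_i=\lfloor an_1\rfloor$ we have $\psi_i(n_1)\le e^2$. Eq. (5) gives $(S_a^{n_1}u(0))_i\ge\frac12$, because a binomial median is at least the integer part of the mean. Thus $u_i(n_1)\ge\frac14(1+\kappa)^{n_1}$, while $v$ is still zero at the far end of the diameter. Scaling the initial state toward zero transfers this estimate to Eq. (1) and proves (II).

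We now turn to (III). The pulse just described grows because it keeps reaching oscillators whose slow variable $v$ has not caught up. On a ring such a pulse might circulate indefinitely. However, the edges are undirected, so it also spreads backward and meets its own wake. The construction must account for this.

Write $\alpha=m/r$ in lowest terms and let $j=r-m$. We seek a solution $(u_k,v_k)=\lambda^n(U_x,V_x)$ of Eq. (2), where $x=mn-rk$ and $U,V$ have period $rN$. With $A_0=1-A+\kappa$, this requires
$$\begin{aligned}\lambda U_{x+m}&=A_0U_x+A\max\{U_{x+r},U_{x-r}\}-\kappa V_x,\\ \lambda V_{x+m}&=(1-\gamma)V_x+\gamma U_x .\end{aligned} \tag{6}$$
Fix a large integer $W$. On the *front*, $0\le x<W$, we replace the maximum by $U_{x+r}$. On the *wake*, $W\le x<rN$, we replace it by $U_{x-r}$. We will join solutions of these two linear recurrences, and then verify that
$$Q_x=U_{x+r}-U_{x-r}$$
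is positive on the front and negative on the wake.

The gain and the growth rate are set by two parameters $p$ and $b$:
$$\epsilon=\alpha m\sqrt{\frac{jp}{2\Gamma}}\;W^{-3/2},\qquad\lambda=1+\kappa-\frac{mjb}{2W^2}. \tag{7}$$
In particular $\lambda>1$ for large $W$. All asymptotics below are for $W\to\infty$ with $\alpha$ and $\tau$ fixed.

The first ingredient is the limiting shape of the front, which will solve
$$Y'''+bY'=pY,\qquad Y(0)=Y'(0)=0,\quad Y''(0)=1, \tag{8}$$
where primes now denote derivatives. We claim that there are $p_*,b_*>0$ for which $Y'>0$ on $(0,1)$ and $Y'(1)=Y''(1)=0$.

First take $p=1$. For $b=0$, the power series shows that $Y'>0$ on $(0,\infty)$. As $b\to\infty$, $\sqrt b\,Y'(X/\sqrt b)\to\sin X$, so $Y'$ has a positive zero for large $b$. The characteristic roots are some $\rho>0$ and a complex pair with real part $-\rho/2$, and $e^{\rho X}$ has the positive coefficient $\rho/(3\rho^2+b)$ in $Y'$. For bounded $b\ge0$, the positive zeros of $Y'$ therefore lie in a fixed compact subset of $(0,\infty)$. So there is a least $b>0$ for which such a zero exists. At this $b$ we have $Y'\ge0$, so the first positive zero is double. Rescaling it to $X=1$ proves the claim.

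The map $(p,b)\mapsto(Y'(1),Y''(1))$ has an invertible derivative at $(p_*,b_*)$. Indeed, the scaling $Y(X;s^3p,s^2b)=s^{-2}Y(sX;p,b)$ and variation of constants give, at that point,
$$(3p\,\partial_p+2b\,\partial_b)\big(Y'(1),Y''(1)\big)=\big(0,\,pY(1)\big),\qquad\partial_bY'(1)=-\int_0^1Y'(1-X)Y'(X)\,dX<0. \tag{9}$$

The second ingredient describes the two junctions on the scale of single oscillators. Let
$$(LR)_x=mR_{x+j}+jR_{x-m}-rR_x .$$
This is $r$ times the generator of a mean zero random walk with steps $+j$ and $-m$. Its Wiener–Hopf factorization [10] states that, for some $k_0>0$,
$$L=-rk_0\,\Pi^+\Pi^-,\qquad(\Pi^+R)_x=R_x-\sum_{i=1}^j\pi_i^+R_{x+i},\qquad(\Pi^-R)_x=R_x-\sum_{i=1}^m\pi_i^-R_{x-i},$$
where the probability vectors $\pi^\pm$ are the laws of the strict ladder heights. Since $j$ and $m$ are coprime, the only characteristic root of $L$ on the unit circle is the double root $1$. Hence $\Pi^-$ has $m-1$ further roots inside the circle, and $\Pi^+$ has $j-1$ outside it. We call these roots, and the sequences built from them, *inner* and *outer*.

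For $\theta\in[\frac14,\frac34]$, define $R$ by $R_x=0$ for $x<0$ and $(\Pi^-R)_x=c_0(x+\theta)_+$, where $1/c_0=rk_0\sum_i i\pi_i^+$. By induction, $R$ increases strictly from $x=-1$ onward. Applying $\Pi^+$ gives
$$(LR)_x=1\quad(x\ge0),\qquad(LR)_x=mR_{x+j}<1\quad(x<0). \tag{10}$$
For $x\ge-m$, $R_x$ is the sum of $(x+\theta+x_*)^2/(mjr)$, a constant and an inner sequence, where $x_*$ does not depend on $\theta$.

The mirror image construction, with $\tilde R_y=0$ for $y\ge0$ and $\Pi^+\tilde R$ proportional to $(-y-\frac12)_+$, gives $L\tilde R=1$ for $y<0$ and
$$\tilde R_y>0\quad(y<0),\qquad j\tilde R_y<1\quad(-m\le y<0). \tag{11}$$
For $y<j$, $\tilde R_y$ is the sum of $(y-y_*)^2/(mjr)$, a constant and an outer sequence, for some real $y_*$.

With these ingredients in hand, consider the modes $\xi^x$ of the two recurrences. They satisfy
$$(\lambda\xi^m-A_0-A\xi^{\pm r})(\lambda\xi^m-1+\gamma)+\kappa\gamma=0, \tag{12}$$
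with the upper sign on the front. We call the case $\epsilon=0$, $\lambda=1$ *unperturbed*; there $U$ and $V$ decouple. The projection onto an isolated group of roots depends analytically on the coefficients [11], so it differs from the unperturbed projection by $O(\epsilon)$. Both recurrences have $m-1$ *cyclic* roots within $O(\epsilon)$ of the nontrivial $m$th roots of unity. In a cyclic mode, $U$ is $O(\epsilon)$ times $V$.

Until $p$ and $b$ are fixed, we let them range over a small complex neighborhood of $(p_*,b_*)$. The objects below are holomorphic there, so uniform convergence implies convergence of their derivatives in $p$ and $b$.

In the unperturbed wake, the first factor of Eq. (12) vanishes when $r\xi^{m+r}=j\xi^r+m$. This equation has the simple root $1$, and by the triangle inequality its other roots are strictly inside the unit circle. The wake therefore has two roots near $1$. Substituting $\xi=1+\kappa h/m$ gives $2h(h+1+\Gamma)+\Gamma=0$ in the limit. The corresponding modes are $(\zeta_\pm^x,\nu_\pm\zeta_\pm^x)$, where
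$$\zeta_\pm=1+\frac\kappa m(h_\pm+o(1)),\qquad\nu_\pm\to-2h_\pm,\qquad h_\pm=\frac{-(1+\Gamma)\pm\sqrt{1+\Gamma^2}}2<0. \tag{13}$$
Since $\nu_+$ and $\nu_-$ have distinct limits, the projections onto these modes stay bounded. The cyclic roots satisfy $|\xi|^m=1-\kappa(1+\Gamma+o(1))$, so all other modes decay faster than $\zeta_-^x$. Also
$$\frac{h_-}{h_+}=\frac{\big(1+\Gamma+\sqrt{1+\Gamma^2}\big)^2}{2\Gamma}\ge3+2\sqrt2>5. \tag{14}$$
We write $\zeta=\zeta_+$, $\nu=\nu_+$ and $\sigma=1-\zeta\sim\kappa\nu/(2m)$.

The front has inner, outer and cyclic roots, together with three *slow* roots near $1$. Substituting $\xi=e^{\mu/W}$ and Eq. (7) into Eq. (12) shows that the slow exponents $\mu_1,\mu_2,\mu_3$ converge to the three distinct roots of $\mu^3+b\mu=p$.

An unperturbed front solution with no outer part has $\Pi^-U$ constant and $V$ of period $m$. It is uniquely specified by arbitrary values of $U_0,\dots,U_m$ and $V_0,\dots,V_{m-1}$. The same is therefore true for large $W$. We prescribe
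$$(U_x,V_x)=(\zeta^x,\nu\zeta^x)+\mathbf e_x\quad(0\le x<m),\qquad U_m=\zeta^m+2mr\sigma c_0\theta, \tag{15}$$
where $\mathbf e\in\mathbb R^{2m}$ and $|\mathbf e|\le W^{-2}$. All estimates below are uniform in $\theta$ and $\mathbf e$.

These data are within $O(\epsilon)$ of constants, and constants are slow solutions of the unperturbed front. So the inner and cyclic parts have size $O(\epsilon)$. Write the slow part of $U$ as $HY_W(x/W)$, where
$$H=\frac{2\kappa\nu W^2}{mj}\asymp W^{1/2},\qquad Y_W(X)=\sum_{i=1}^3y_ie^{\mu_iX}.$$
For $0\le x\le2W$, the first line of Eq. (6) then gives
$$\begin{aligned}U_x&=HY_W(x/W)+O(\epsilon e^{-cx})+O(\epsilon^2),\\ V_x&=\nu\sum_iy_i\beta_ie^{\mu_ix/W}+O(\epsilon),\qquad\beta_i=\mu_i^2+b+o(1).\end{aligned} \tag{16}$$
The values of $U_0$, $U_1-U_0$ and $V_0$ give a linear system for the $y_i$ with an invertible limit. It yields $Y_W(0)\to0$, $Y_W'(0)=O(1/W)$ and $Y_W''(0)\to1$. Hence $Y_W$ converges, with all its derivatives, to the solution $Y$ of Eq. (8).

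We also need the dependence of $Y_W$ on $\theta$ and $\mathbf e$, which is affine. By the form of $R$, a unit change of $\theta$ in Eq. (15) changes the initial slope of the slow part of $U$ by $(1+o(1))\,4\sigma/j\sim H/W^2$. It changes the initial slow values of $U$ and $V$ by $O(\epsilon)$ and $O(\epsilon^2)$ respectively. Thus $W\partial_\theta Y_W$ tends to the solution of the differential equation with initial data $(0,1,0)$, which is $Y'$. The effect of $\mathbf e$ is $O(W|\mathbf e|/H)=o(1/W)$. Therefore
$$Y_W(\,\cdot\,;\theta,\mathbf e)=Y_W(\,\cdot\,;\tfrac12,0)+\frac{\theta-\frac12}{W}\,Y'+o(1/W), \tag{17}$$
and likewise for derivatives in $X$.

Next we attach the wake at $x=W$. Add an outer part to the front solution, call the result $(\hat U,\hat V)$, and let $\hat Q_x=\hat U_{x+r}-\hat U_{x-r}$. We set $(U,V)=(\hat U,\hat V)$ for $0\le x<W+r$, so that all the front equations hold. The wake equations at $W\le x<W+j$ then hold exactly when
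$$\hat Q_W=\dots=\hat Q_{W+j-1}=0. \tag{18}$$
The later wake equations simply define the continuation.

Choose the outer part to make these $j$ values equal to one another. This determines it uniquely. Indeed, in the unperturbed problem $U\mapsto Q$ is invertible on outer sequences, and the sum of a constant and an outer sequence is specified by $j$ consecutive values. The outer part has size $O\big(HW^{-2}(|Y_W''(1)|+W^{-1})\big)$ near $x=W$, and is exponentially small near $x=0$.

We now fix $p$ and $b$ by requiring
$$\Phi:=\Big(\frac{W\hat Q_W}{2rH},\ Y_W''(1+y_*/W)\Big)=0. \tag{19}$$
The first condition completes Eq. (18), and the second will give the correct signs near $x=W$. Since $\Phi\to(Y'(1),Y''(1))$, Eq. (9) gives a unique solution near $(p_*,b_*)$. It is real, is continuous in $(\theta,\mathbf e)$, and tends to $(p_*,b_*)$.

Let $(p_W,b_W)$ be this solution at $(\theta,\mathbf e)=(\frac12,0)$. By Eq. (17), moving from $(\frac12,0)$ to $(\theta,\mathbf e)$ changes $\Phi$ by $(\theta-\frac12)W^{-1}(0,p_*Y(1))+o(1/W)$. Comparing with Eq. (9),
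$$p=p_W\Big[1-\frac{3(\theta-\frac12)+o(1)}{W}\Big],\qquad b=b_W+O(1/W). \tag{20}$$

We can now close the ring. The wake begins with $U=H(Y(1)+o(1))$ and $V=O(1)$. For bounded $x$, the wake solution thus satisfies
$$(U,V)_{rN+x}=\varrho\,(\zeta^x,\nu\zeta^x)+O\big(H\zeta_-^{rN-W}\big),\qquad\varrho=HC_W\zeta^{rN-W}, \tag{21}$$
where $C_W\to Y(1)h_-/(h_--h_+)>0$. Choose the integer $N$ so that $\log\varrho=O(\epsilon)$ at $(\theta,\mathbf e)=(\frac12,0)$. Then
$$(rN-W)\log\zeta=-\tfrac12\log W+O(1). \tag{22}$$
By Eq. (14), the remainder in Eq. (21) is $o(W^{-2})$.

As $\theta$ and $\mathbf e$ vary, Eqs. (17) and (20) show that $\log(HC_W)$ changes by $O(1/W)$. Meanwhile $W^{3/2}\log\zeta$ converges, as a holomorphic function of $(p,b)$, to a negative multiple of $\sqrt p$. Eqs. (20) and (22) then give
$$\log\varrho=\frac34\Big(\theta-\frac12+o(1)\Big)\frac{\log W}{W}. \tag{23}$$

Define a continuous map on $[\frac14,\frac34]\times\{|\mathbf e|\le W^{-2}\}$ as follows. Send $\theta$ to the point of $[\frac14,\frac34]$ nearest to $\theta-\log\varrho$. Send $\mathbf e$ to the remainder in Eq. (21) minus the outer part of the front, both taken at $0\le x<m$. This maps the set into itself, so Brouwer's theorem gives a fixed point. By Eq. (23) its $\theta$ is not an endpoint, and so $\varrho=1$.

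At the fixed point, the end of the wake agrees exactly with the beginning of the front, and we have a periodic solution of the two recurrences. Eqs. (7), (13) and (22) show that $N$ is asymptotic to a constant multiple of $W^{3/2}\log W$, and they give Eq. (3).

It remains to check that every oscillator really hears the neighbor we assigned to it. We treat the two junctions first, and then the two interiors.

Near $x=0$ we claim that, for bounded $x$,
$$(U_x-1)/\sigma=-x+2mrR_{x-m}+o(1).$$
For $x\le m$ this follows from Eqs. (15) and (21), since $W^{-2}=o(\sigma)$. For $x\ge0$, Eq. (16) and the form of $R$ show that each side is, up to $o(1)$, the sum of $2x^2/j$, an affine function and an inner sequence. Such a sum is determined by its values at $0,\dots,m$, which proves the claim. Hence
$$\frac{Q_x}{2r\sigma}=m(R_{x+j}-R_{x-r-m})-1+o(1).$$
For $x<0$ this is negative by Eq. (10). For $x\ge0$, Eq. (10) gives $mR_{x+j}=1+rR_x-jR_{x-m}\ge1+mR_x$. Since $R_x>R_{x-r-m}$, it follows that $Q_x>0$.

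Near $x=W$ the natural unit is
$$\eta=\frac{2r^2\kappa\nu p_*Y(1)}{W}\asymp W^{-5/2}.$$
Note that $\epsilon^2=o(\eta)$, and that Eq. (19) makes the outer part $O(\eta)$ there. By Eq. (19) and Taylor's theorem, the slow part of $\hat Q_{W+y}/\eta$ is a constant plus $(y-y_*)^2/(mjr)+o(1)$ for bounded $y$. The constant and the outer part are fixed by Eq. (18), just as those of $\tilde R$ are fixed by its zeros at $0,\dots,j-1$. Thus $Q_{W+y}/\eta\to\tilde R_y>0$ for each $y<0$.

For $y\ge0$ we use $\Omega_x=V_{x+r}-V_{x-r}$. At bounded distance from $W$, the continuation differs from $(\hat U,\hat V)$ by $O(\eta)$. Eq. (16) therefore gives $\kappa\Omega_{W+y}/\eta\to1/r$. Subtract the first line of Eq. (6) at $W+y-r$ from the same line at $W+y+r$, using the assigned neighbors. For $-r\le y<r$ both lines refer to $U_{W+y}$, and this term cancels. The limits $\bar Q_y$ of $Q_{W+y}/\eta$ consequently exist and obey
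$$r\bar Q_{y+m}=j\bar Q_y-1\quad(-r\le y<r),\qquad r\bar Q_{y+m}=j\bar Q_y+m\bar Q_{y-r}-1\quad(y\ge r).$$
Eq. (11) makes $\bar Q_0,\dots,\bar Q_{m-1}$ negative, and induction makes every later $\bar Q_y$ negative.

Inside the front, $Q_x$ differs from its slow part by
$$O\big(\epsilon e^{-cx}+\epsilon^2+\eta e^{-c(W-x)}\big).$$
When $x/W$ is near $0$, the slow part is at least $c\epsilon(x-C)$, because $Y_W'(0)=O(1/W)$ and $Y''(0)=1$. When $x/W$ is near $1$, it is at least $c\eta((W-x)^2-C)$, because its second derivative is at least $c\eta$ while its value and slope at $W$ are $O(\eta)$. In between it is at least $cH/W$, because $Y'>0$ on $(0,1)$. So $Q_x>0$ beyond a fixed distance from the junctions.

Inside the wake, $(Q,\Omega)$ itself solves the wake recurrence from $x=W+r$ onward. After division by $\eta/(r\kappa)$, its initial $Q$ entries are $O(\epsilon)$ and its initial $\Omega$ entries are $1+o(1)$. The coefficients $a_\pm$ of the modes (13) therefore satisfy $a_++a_-=O(\epsilon)$ and $a_+\to1/(2h_--2h_+)<0$. All other modes contribute $O(\epsilon\zeta^y)$ to $Q$. Hence
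$$\frac{r\kappa}{\eta}\,Q_{W+r+y}=\zeta^y\Big[a_+\big(1-(\zeta_-/\zeta)^y\big)+O(\epsilon)\Big].$$
Since $1-(\zeta_-/\zeta)^y\ge c\min\{\epsilon y,1\}$, this is negative once $y$ exceeds a fixed constant. The formula holds up to distance $r$ from $rN$, where the estimate near $x=0$ takes over. All signs are therefore correct and strict for large $W$, and we have an exact solution of Eq. (6) with $\lambda>1$.

Finally, we return from Eq. (2) to the oscillators. After $r$ rounds, the initial state $z_*$ of the wave has moved $m$ sites and grown by the factor $\Lambda=\lambda^r>1$. Let $F$ be $r$ rounds of Eq. (1), with the parents prescribed by the wave, followed by a rotation back. This map is twice continuously differentiable, fixes $0$, and has a derivative $J$ there with $Jz_*=\Lambda z_*$. Because all comparisons in the wave are strict, $F$ gives the true dynamics for small states in a cone around $z_*$.

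We use the standard construction of a strong unstable orbit. Choose $\Lambda_1\in(\Lambda,\Lambda^2)$ different from the modulus of every eigenvalue of $J$, and seek an orbit $s\Lambda^nz_*+w_n$ of $F$ for $n\le0$. In the norm $\sup_n\Lambda_1^{-n}\|w_n\|$, the operator $w\mapsto(w_{n+1}-Jw_n)_{n<0}$ has a bounded right inverse. It is obtained by summing forward from $-\infty$ for eigenvalues of modulus below $\Lambda_1$, and backward from $0$ for the others.

On a ball of radius $O(s^2)$, the nonlinear terms have norm $O(s^2)$ and Lipschitz constant $O(s)$. For small $s>0$, the contraction principle gives an orbit with $\|w_n\|=O(s^2\Lambda_1^n)$. This orbit lies in the cone, so it is a true orbit of the oscillators. It is not synchronous, and it tends to synchrony as $n\to-\infty$. States arbitrarily close to synchrony therefore leave a fixed neighborhood of it, which proves (III).

In summary, with a smooth restoring frequency response, a gain of $c/D$ makes synchrony locally stable on every connected undirected network. For rational $\alpha$, no such guarantee can extend beyond order $(\log D)/D$. This does not contradict [5], which uses a different response and lets $\epsilon\to0$ on a fixed graph. The unstable gains in (III) form a particular sequence, and we have not determined where the growing wave finally settles. Whether the logarithm in Eq. (4) can be removed, and whether (III) holds for irrational $\alpha$, remain open.
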